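\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\HS}{{\rm HS}}
\newcommand{\E}{{\bf E}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A Short Proof of the Limit Theorem for the Fractional Derivative}

\vspace{2mm}

{\bf of the Empirical Spectral Function of a Gaussian Sequence}

\vspace{6mm}

{\sc Abstract.}
\end{center}

We give a short, self-contained proof of the functional Central Limit Theorem of Ostrovsky and Sirota for the estimate of the fractional derivative, of order less than $1/2$, of the spectral function of a Gaussian stationary sequence. The spectral density need only be bounded. The limit variance is read off from Parseval's identity, and tightness follows from a moment bound at a single point, without chaining.

The covariance and the path space in the original statement are wrong as printed, and we prove the theorem with both corrected. Convergence in H\"older norms and an exponential bound for the uniform deviation follow in a few more lines.

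\section{Notation. The problem.}

Fractional derivatives of small order lie between a distribution function and its density, and they can still be estimated at the rate $1/\sqrt n$. For independent samples see \cite{OS1}. For stationary sequences this is the main result, Theorem 2.1, of E.~Ostrovsky and L.~Sirota \cite{OS}.

\vspace{3mm}

{\bf Our aim is to prove that theorem directly, for the whole range of orders, from textbook facts alone.}

\vspace{3mm}

The estimate, the normalization and the uniform topology are those of \cite{OS}, and our hypothesis is weaker. Two corrections to the statement are unavoidable: the paths are not periodic, and the limit covariance must reflect the symmetry of the periodogram. Remark 2.1 gives the details.

The proof in \cite{OS} rests on Ibragimov's functional limit theorem \cite{Ibr}, a covariance theorem for weighted periodograms, Orlicz norms of square Gaussian variables, majorizing measures, and an inequality for the modulus of continuity of a fractional derivative. We know of no other written proof. One could be assembled from Avram's limit theorem for Toeplitz forms \cite{Avram}, a moment inequality for increments and Kolmogorov's criterion, or sought in the entropy theory of empirical spectral processes \cite{Dahl,MN,DP}. The work is then done by a trace approximation theorem (see the survey \cite{GST}) and by chaining. A recent treatment of a single weighted periodogram, allowing long memory, uses the Malliavin--Stein method and Dirichlet kernel estimates \cite{BBE}. We use none of these results.

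The argument below has two points. First, one application of Parseval's identity yields all the matrix estimates needed. Second, since the condition $\alpha<1/2$ is open, the process of order $\alpha$ is a fractional {\it integral} of the process of a slightly larger order. H\"older's inequality therefore turns a one-point bound for the latter into equicontinuity of the former.

The devices themselves are known. Diagonalizing the quadratic form is classical \cite{Ibr,GST}, as is the resulting exponential moment bound \cite{BK}. The trace limit in step 3 goes back to Ibragimov and Rosenblatt, see \cite[Remark 2.1]{GST}. We obtain it by the Hilbert--Schmidt estimate familiar from Szeg\H{o} type theorems \cite{LS,BO}. Step 5 is the factorization method of Da Prato, Kwapie\'n and Zabczyk \cite{DKZ}, used for tightness in stochastic equations by Gatarek and Goldys \cite{GG}. Its deterministic part is due to Hardy and Littlewood \cite{HL}. Our contribution is the combination, and everything needed from these sources is proved below.

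\vspace{3mm}

For functions on $[0,2\pi]$ write $|g|_p=(\int_0^{2\pi}|g|^p\,dt)^{1/p}$. For $a>0$ put $k_a(x)=x^{a-1}/\Gamma(a)$ if $x>0$, and $k_a(x)=0$ if $x\le0$. The Riemann--Liouville integral and derivative are
$$
I^a[g](\lambda)=\int_0^{2\pi}k_a(\lambda-t)\,g(t)\,dt,\qquad
g^{(\alpha)}=\frac{d}{d\lambda}\,I^{1-\alpha}[g]. \eqno(1.1)
$$
By Fubini's theorem and the Beta integral, $I^aI^b=I^{a+b}$ on bounded functions. Note that $|k_a|_2<\infty$ exactly when $a>1/2$.

For matrices, $\|B\|$ is the operator norm and $\|B\|_{\HS}=(\sum|B_{jk}|^2)^{1/2}$. Thus $\|B\|\le\|B\|_{\HS}$ and $|\tr BC|\le\|B\|_{\HS}\|C\|_{\HS}$, and both $\|BC\|_{\HS}$ and $\|CB\|_{\HS}$ are at most $\|B\|\,\|C\|_{\HS}$.

We use Prokhorov's theorem in the following form \cite[Sections 5, 7]{Bill}. If a sequence of laws on $C[0,2\pi]$ is tight and its finite-dimensional distributions converge, then it converges weakly to a law on $C[0,2\pi]$ with the limiting finite-dimensional distributions.

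\section{Main result: the limit law of the estimate.}

Let $\eta_1,\eta_2,\ldots$ be a real centered Gaussian stationary sequence with spectral density $f$, which is even and $2\pi$-periodic. Its covariances, spectral function and periodogram are
$$
\E\,\eta_j\eta_k=\int_0^{2\pi}\cos((j-k)t)\,f(t)\,dt,\qquad F=I^1[f],\qquad
J_n(t)=\frac1{2\pi n}\Big|\sum_{k=1}^n\eta_ke^{ikt}\Big|^2 .
$$
Put $\beta=1-\alpha$. For bounded $f$ we have $F^{(\alpha)}=I^\beta[f]$. The estimate of \cite{OS} and its normalized deviation are
$$
F_{\alpha,n}=I^\beta[J_n],\qquad
\zeta_n=\sqrt n\,(F_{\alpha,n}-\E F_{\alpha,n}). \eqno(2.1)
$$
For $\lambda,\mu\in[0,2\pi]$ define
$$
\begin{aligned}
\Theta_\alpha(\lambda,\mu)=\frac{2\pi}{\Gamma^2(1-\alpha)}\bigg[
&\int_0^{\min(\lambda,\mu)}\frac{f^2(t)\,dt}{(\lambda-t)^\alpha(\mu-t)^\alpha}\\
&+{\bf 1}_{\{\lambda+\mu>2\pi\}}\int_{2\pi-\mu}^{\lambda}
\frac{f^2(t)\,dt}{(\lambda-t)^\alpha(t+\mu-2\pi)^\alpha}\bigg].
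\end{aligned}\eqno(2.2)
$$

\vspace{3mm}

{\bf Theorem 2.1.} {\it Let $0\le\alpha<1/2$ and $f\le M$ for some constant $M>0$. Then $\zeta_n$ converges weakly in $C[0,2\pi]$ to a continuous centered Gaussian process $\zeta_\infty$ with covariance $\Theta_\alpha$. That is, $\E\,G(\zeta_n)\to\E\,G(\zeta_\infty)$ for every bounded continuous functional $G$ on $C[0,2\pi]$.}

\vspace{3mm}

{\bf Proof.} For real $g\in L_2[0,2\pi]$ put
$$
Z_n(g)=\sqrt n\int_0^{2\pi}g\,(J_n-\E J_n)\,dt,\qquad
\tilde g(t)=\frac{g(t)+g(2\pi-t)}2 .
$$
Since $J_n(2\pi-t)=J_n(t)$, we have $Z_n(g)=Z_n(\tilde g)$. Also $|\tilde g|_2\le|g|_2$.

\vspace{3mm}

{\bf 1. Parseval's identity.} Let $e_k(t)=e^{ikt}/\sqrt{2\pi}$, and let $P$ be the orthogonal projection of $L_2$ onto the span of $e_1,\ldots,e_n$. Let $T(g)$ be the matrix of $x\mapsto P(gx)$ on this span. It is Hermitian, with entries $\hat g(j-k)$, where $\hat g(m)=\frac1{2\pi}\int_0^{2\pi} g(t)e^{-imt}dt$. Clearly $\|T(g)\|\le\sup|g|$. Counting entries along diagonals gives
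$$
\frac1n\|T(g)\|_{\HS}^2=\sum_{|m|<n}\Big(1-\frac{|m|}n\Big)|\hat g(m)|^2
\ \uparrow\ \frac{|g|_2^2}{2\pi}\qquad(n\to\infty). \eqno(2.3)
$$
This has two consequences. Splitting $g$ at the level $n^{1/4}$, we get
$$
\|T(g)\|\le n^{1/4}+\sqrt n\,\big|g\,{\bf 1}_{\{|g|>n^{1/4}\}}\big|_2=o(\sqrt n). \eqno(2.4)
$$
Next, $T(fg)-T(f)T(g)$ sends $e_k$ to $P\big(f\cdot(1-P)(ge_k)\big)$. By Pythagoras' theorem and (2.3),
$$
\begin{aligned}
\|T(fg)-T(f)T(g)\|_{\HS}^2&\le M^2\sum_{k=1}^n|(1-P)(ge_k)|_2^2\\
&=M^2\Big(\frac{n|g|_2^2}{2\pi}-\|T(g)\|_{\HS}^2\Big)=o(n).
\end{aligned}\eqno(2.5)
$$

\vspace{3mm}

{\bf 2. Moments.} The vector $\eta=(\eta_1,\ldots,\eta_n)^\top$ has covariance matrix $R=2\pi T(f)$, so $\|R\|\le2\pi M$. Moreover $\int gJ_n\,dt=n^{-1}\eta^\top T(\tilde g)\eta$, and $T(\tilde g)$ is real symmetric. Hence $Z_n(g)$ is distributed as $\sum_j a_j(\xi_j^2-1)$, where the $\xi_j$ are independent standard normal variables and the $a_j$ are the eigenvalues of
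$$
A=n^{-1/2}R^{1/2}\,T(\tilde g)\,R^{1/2}.
$$
By (2.3) and (2.4),
$$
\|A\|_{\HS}\le\sqrt{2\pi}\,M|g|_2,\qquad \|A\|\to0 . \eqno(2.6)
$$
For complex $x$ with $|x|\le1/4$,
$$
\E\,e^{x(\xi_1^2-1)}=\frac{e^{-x}}{\sqrt{1-2x}}
=\exp\Big(x^2+\sum_{k\ge3}\frac{2^{k-1}x^k}k\Big),
$$
and the last sum has modulus at most $3|x|^3$. So, whenever $|z|\,\|A\|\le1/4$,
$$
\E\,e^{zZ_n(g)}=\exp\big(z^2\|A\|_{\HS}^2+\rho\big),\qquad
|\rho|\le3|z|^3\|A\|\,\|A\|_{\HS}^2 . \eqno(2.7)
$$
For $g\ne0$ take $z=\pm1/(11M|g|_2)$. Then $|z|\,\|A\|_{\HS}\le1/4$, and (2.7) gives $\E\,e^{|zZ_n(g)|}\le2e^{1/8}<3$. Therefore
$$
\E\,|Z_n(g)|^m\le3\,m!\,(11M|g|_2)^m,\qquad m,n\ge1. \eqno(2.8)
$$

\vspace{3mm}

{\bf 3. Asymptotic normality.} By (2.5), $T(f)T(\tilde g)$ differs by $o(\sqrt n)$ in Hilbert--Schmidt norm from the Hermitian matrix $T(f\tilde g)$, whose Hilbert--Schmidt norm is $O(\sqrt n)$. Using $|\tr BC|\le\|B\|_{\HS}\|C\|_{\HS}$ and then (2.3), we obtain
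$$
\|A\|_{\HS}^2=\frac{4\pi^2}n\tr\big[(T(f)T(\tilde g))^2\big]
=\frac{4\pi^2}n\|T(f\tilde g)\|_{\HS}^2+o(1)\ \to\ 2\pi|f\tilde g|_2^2 .
$$
Now put $z=is$ in (2.7), with $s$ real and fixed. By (2.6) this is allowed for large $n$, and $\rho\to0$. The characteristic functions converge, so in law
$$
Z_n(g)\to N\big(0,\,4\pi|f\tilde g|_2^2\big). \eqno(2.9)
$$

\vspace{3mm}

{\bf 4. Finite-dimensional distributions.} We have $\zeta_n(\lambda)=Z_n(w_\lambda)$, where $w_\lambda(t)=k_\beta(\lambda-t)$ lies in $L_2$. Apply (2.9) to linear combinations of the $w_\lambda$. By the Cram\'er--Wold device, the finite-dimensional distributions of $\zeta_n$ converge to centered Gaussian ones with covariance
$$
4\pi\int_0^{2\pi}f^2\tilde w_\lambda\tilde w_\mu\,dt
=2\pi\int_0^{2\pi}f^2(t)\,w_\lambda(t)\,\big(w_\mu(t)+w_\mu(2\pi-t)\big)\,dt
=\Theta_\alpha(\lambda,\mu).
$$

\vspace{3mm}

{\bf 5. Tightness.} Fix $0<\delta<1/2-\alpha$ and an integer $p>1/\delta$. Put $\kappa=\delta-1/p>0$ and $q=p/(p-1)$. The process of order $\alpha+\delta$,
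$$
Y_n=\sqrt n\,I^{\beta-\delta}[J_n-\E J_n],\qquad\mbox{satisfies}\qquad
\zeta_n=I^\delta[Y_n].
$$
Here $Y_n(\lambda)=Z_n(k_{\beta-\delta}(\lambda-\cdot))$ and $\beta-\delta>1/2$. Apply (2.8) and integrate in $\lambda$. With $b=11|k_{\beta-\delta}|_2<\infty$, this gives
$$
\E\,|Y_n|_m^m\le6\pi\,m!\,(bM)^m,\qquad m,n\ge1. \eqno(2.10)
$$
For $\lambda=\mu+h$ with $h>0$, H\"older's inequality and the substitution $x=hu$ yield
$$
|\zeta_n(\lambda)-\zeta_n(\mu)|
\le|Y_n|_p\Big(\int_{\mathbb R}|k_\delta(x+h)-k_\delta(x)|^q\,dx\Big)^{1/q}
=c\,|Y_n|_p\,h^\kappa, \eqno(2.11)
$$
where $c^q=\int_{\mathbb R}|k_\delta(u+1)-k_\delta(u)|^q\,du$. This integral is finite. The singularities at $-1$ and $0$ are integrable because $(1-\delta)q<1$, and the integrand is $O(u^{(\delta-2)q})$ as $u\to\infty$.

By the Arzel\`a--Ascoli theorem the set
$$
K_L=\{x:\ x(0)=0,\ |x(\lambda)-x(\mu)|\le L|\lambda-\mu|^\kappa\mbox{ for all }\lambda,\mu\}
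$$
is compact in $C[0,2\pi]$. Since $\zeta_n(0)=0$, Markov's inequality with (2.10) and (2.11) gives
$$
\sup_n{\bf P}(\zeta_n\notin K_L)\le6\pi\,p!\,(cbM/L)^p\to0\qquad(L\to\infty). \eqno(2.12)
$$
So the laws of $\zeta_n$ are tight. Together with step 4 and Prokhorov's theorem, this gives both the existence of the continuous process $\zeta_\infty$ and the convergence. \hfill$\Box$

\vspace{4mm}

To center at the true function, write $\omega(f,h)=\sup_{|s-t|\le h}|f(s)-f(t)|$. Condition (2.34) of \cite{OS} implies the hypothesis of the next theorem.

\vspace{3mm}

{\bf Theorem 2.2.} {\it Let $0\le\alpha<1/2$ and $\omega(f,h)=o(\sqrt h)$ as $h\to0$. Then $\sqrt n\,(F_{\alpha,n}-F^{(\alpha)})$ converges weakly in $C[0,2\pi]$ to $\zeta_\infty$.}

\vspace{3mm}

{\bf Proof.} The function $\E J_n$ is the convolution of $f$ with the Fej\'er kernel. This kernel is nonnegative, has integral one, and is at most $2n\min(1,(nt)^{-2})$ for $|t|\le\pi$. Hence
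$$
\sqrt n\,\sup|\E J_n-f|\le4\int_0^\infty\min(1,u^{-2})\,\sqrt n\,\omega(f,u/n)\,du .
$$
The right side tends to zero by dominated convergence, because $\sqrt n\,\omega(f,u/n)$ tends to zero and is at most $C\sqrt u$. Since $\sup|I^\beta[g]|\le|k_\beta|_1\sup|g|$, the bias $\sqrt n\,(\E F_{\alpha,n}-F^{(\alpha)})$ tends to zero uniformly. Now apply Theorem 2.1. \hfill$\Box$

\vspace{4mm}

{\bf Remark 2.1.} Theorem 2.1 of \cite{OS} assumes that $0<\alpha<1/2$ and that $f$ is continuous and strictly positive, so its hypotheses are covered by ours. Its conclusion differs from ours in two respects.

(a) It is stated in the space of periodic continuous functions. But $\zeta_n(0)=0$, while $\zeta_n(2\pi)$ has a nondegenerate limit. The space must therefore be $C[0,2\pi]$.

(b) Its covariance, formula (2.6) there, has $4\pi$ in place of $2\pi$ and lacks the second integral of our (2.2). For $0<\lambda\le\pi$ the printed variance is thus exactly twice the true one, for every admissible $f$ and $\alpha$. The cause is that the variance formula $4\pi|fg|_2^2$ requires $g=\tilde g$, which fails for $g=w_\lambda$.

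The factor can be checked by hand in the boundary case $\alpha=0$. For standard white noise, $f=1/(2\pi)$ and $F_{0,n}(\pi)=(2n)^{-1}\sum\eta_k^2$. So $\zeta_n(\pi)$ has variance $1/2$. This agrees with (2.2), whereas the printed formula gives $1$. The symmetrized form in step 4 is the usual one for weighted periodograms, compare \cite[Theorem 2.5]{DP}.

Weak limits are unique, so (2.2) is the only covariance with which the theorem of \cite{OS} can hold.

\section{CLT in H\"older norms.}

For $0<\Delta<1$ let $H^o_\Delta$ be the separable Banach space of functions $x$ on $[0,2\pi]$ with $\omega(x,h)=o(h^\Delta)$ as $h\to0$. Its norm is
$$
\sup|x|+\sup_{\lambda\ne\mu}\frac{|x(\lambda)-x(\mu)|}{|\lambda-\mu|^\Delta}.
$$
The following is Theorem 3.1 of \cite{OS}, with the same two corrections.

\vspace{3mm}

{\bf Theorem 3.1.} {\it Under the hypotheses of Theorem 2.1, $\zeta_n$ converges weakly to $\zeta_\infty$ in $H^o_\Delta$ for every $0<\Delta<1/2-\alpha$.}

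\vspace{3mm}

{\bf Proof.} In step 5 choose $\delta$ and $p$ so that $\kappa>\Delta$. Then $K_L\subset H^o_\Delta$. If $y$ is the difference of two elements of $K_L$, then
$$
|y(\lambda)-y(\mu)|\le(2L)^{\Delta/\kappa}\,(2\sup|y|)^{1-\Delta/\kappa}\,|\lambda-\mu|^\Delta .
$$
So uniform convergence in $K_L$ implies convergence in $H^o_\Delta$, and $K_L$ is compact in $H^o_\Delta$. Thus (2.12) gives tightness in this space. Its Borel $\sigma$-field is generated by the point evaluations, so step 4 identifies every subsequential limit. \hfill$\Box$

\section{A non-asymptotic bound.}

The same inequalities give the exponential decay asserted in the upper half of Theorem 4.1 of \cite{OS}, here with a constant prefactor.

\vspace{3mm}

{\bf Theorem 4.1.} {\it Under the hypotheses of Theorem 2.1 there are positive constants $C_1,C_2$, depending only on $\alpha$, such that for all $n\ge1$ and $u>0$}
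$$
{\bf P}\big(\sup_\lambda|\zeta_n(\lambda)|>u\big)\le C_1\exp\Big(-\frac u{C_2M}\Big). \eqno(4.1)
$$

{\bf Proof.} Let $S=\sup|\zeta_n|$ and $D=c(2\pi)^\delta bM$, in the notation of step 5. For an integer $m\ge p$, (2.11) and H\"older's inequality give
$$
S\le c(2\pi)^\kappa|Y_n|_p\le c(2\pi)^{\delta-1/m}|Y_n|_m .
$$
Hence $\E S^m\le3(mD)^m$ by (2.10). Put $v=u/(eD)$. If $v\ge p$, Markov's inequality with $m=\lfloor v\rfloor$ gives ${\bf P}(S>u)\le3e^{1-v}\le e^{p-v}$, since $p\ge3$. If $v<p$, the bound $e^{p-v}$ is trivial. \hfill$\Box$

\section{Concluding remarks.}

{\bf A. The limit process.} By step 4, $\zeta_\infty$ has the same law as
$$
\sqrt{2\pi}\int_0^\pi f(t)\,\big(w_\lambda(t)+w_\lambda(2\pi-t)\big)\,dW(t),\qquad0\le\lambda\le2\pi,
$$
where $W$ is a Wiener process. Uniform confidence bands for $F^{(\alpha)}$ should be based on this process.

\vspace{3mm}

{\bf B. The bound on the order.} The condition $\alpha<1/2$ was used only to make the kernels $k_\beta$ and $k_{\beta-\delta}$ square integrable. Let $1/2\le\alpha<1$ and $\lambda>0$, so that $\tilde w_\lambda\in L_1\setminus L_2$. For standard white noise the variance of $\zeta_n(\lambda)$ equals $2n^{-1}\|T(\tilde w_\lambda)\|_{\HS}^2$, and the sum in (2.3) shows that it tends to infinity.

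\end{document}
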